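# Is Q-learning Optimal When Only the Values Are Tabular?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Q-learning has regret $\tilde{\mathcal O}(\sqrt{H^3MT})$ in an episodic MDP with $M$ state-action pairs, horizon $H$ and $T$ steps in total. This is a factor $\sqrt H$ above the minimax rate, and model-based and variance-reduced algorithms remove that factor. Their analyses use the fact that each table entry has its own fixed transition law. Q-learning needs only that each entry have its own optimal value.

We prove that the factor $\sqrt H$ is the price of this weaker requirement. Suppose a table with $M$ entries per step represents $Q^\star$ up to error $\zeta$, and an adversary chooses the initial states. We show that Q-learning has regret $\tilde{\mathcal O}(\sqrt{H^3MT}+\zeta T)$, with no lower-order term. Our main theorem is that *every* algorithm, whatever its memory and running time, has regret $\tilde\Omega(\min\{T,\sqrt{H^3MT}\})$. This holds once $M$ is quasi-polynomial in $H$, even when $\zeta T$ is smaller than $\sqrt{MT}$ by an arbitrary power of $H$. Q-learning is therefore minimax optimal in this setting, and knowing the form of the values is polynomially less useful than knowing the form of the model. The hard instance embeds an interactive proof system in an MDP.

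## 1 Introduction

Jin, Allen-Zhu, Bubeck and Jordan [9] showed that Q-learning with confidence bonuses has regret $\tilde{\mathcal O}(\sqrt{H^3SAT})$ in an episodic MDP with $S$ states and $A$ actions. The minimax rate is $\tilde\Theta(\sqrt{H^2SAT})$. The difference has since been treated as a defect of the algorithm, and several more elaborate methods eliminate it [11, 14, 21].

This comparison leaves out a main reason for preferring model-free methods: a value function is often easier to represent than an environment. In a tabular MDP the two are represented equally well. They come apart when each table entry stands for many underlying state-action pairs, which have nearly the same optimal value but unrelated dynamics. Dong, Van Roy and Zhou [5] observed that optimistic Q-learning still works in this setting. The analyses of the sharper algorithms do not carry over, because they assume that old and new samples of an entry share a transition law. This raises the following question:

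**Can any algorithm improve on Q-learning if the table is only known to represent $Q^\star$?**

We show that the answer is no, up to logarithmic factors. The bound of [9], including its extra $\sqrt H$, is the information-theoretic limit for this problem. Two conclusions follow.

1. Value representations are statistically weaker than model representations, even for lookup tables. The loss is a factor $\tilde\Theta(H)$ in the number of samples.

2. The learning rate $(H+1)/(H+t)$ effectively discards all but a $1/H$ fraction of the data. In the worst case this costs only logarithmic factors. Replay, variance reduction and model fitting cannot recover more from the discarded samples.

| The table represents | Result | Regret |
|---|---|---|
| the model ($M=SA$) | Q-learning (UCB-B) [9] | $\tilde{\mathcal O}(\sqrt{H^3MT})$ |
| | model-based or variance-reduced [1, 20, 21] | $\tilde{\mathcal O}(\sqrt{H^2MT})$ |
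| | lower bound [4, 9] | $\Omega(\sqrt{H^2MT})$ |
| only $Q^\star$, up to $\zeta$ | aggregated Q-learning [5] | $\tilde{\mathcal O}(\sqrt{H^4MT}+\zeta T)$ |
| | **Theorem 1** | $\tilde{\mathcal O}(\sqrt{H^3MT}+\zeta T)$ |
| | **Theorem 2 and Corollary 3** | $\tilde\Omega(\sqrt{H^3MT}+\zeta T)$ |

Table 1: Regret for a table with $M$ entries per step and large $T$. The conditions on $M$ and $\zeta$ in the last row are given in Section 3.

### 1.1 Related Work

**With a tabular model.** The minimax rate was first attained by model-based algorithms [1], and later for all sample sizes [20] and with sharper logarithmic factors [19]. Reference-advantage and momentum methods attain it without the full planning step [11, 14, 21]; see [3] for a survey. Li et al. [10] show that synchronous discounted Q-learning is suboptimal by one factor of the horizon. That is a lower bound for one algorithm, whereas ours applies to all algorithms.

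**Without a tabular model.** Aggregation by optimal values is classical [12, 17]. The closest work is [5], whose aggregation model we use. To our knowledge, the best previous lower bound on its statistical term is the one inherited from tabular MDPs. Much larger lower bounds are known for linear value classes [6, 18], and Sun et al. [16] separate model-based from model-free learning exponentially in factored MDPs. These results do not address lookup tables, where regret is polynomial and the question is the exponent.

**Techniques.** The upper bound follows the recursion of [9], with a self-normalized inequality of the type in [7]. The lower bound views an MDP as a game between a prover and a random verifier [15]. It borrows the low-degree curve technique for merging claims in interactive proofs [8, 13], and redundant hashing from Bloom filters [2]. It makes no computational assumption.

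## 2 Preliminary

We consider a finite episodic MDP with horizon $H$, transition kernels $\mathbb P_h$ and rewards $r_h\in[0,1]$. Its state and action sets may be arbitrarily large. We let the states depend on the step and the available actions depend on the state; repeating actions gives a common action set. The optimal values satisfy
$$Q^\star_h=r_h+\mathbb P_hV^\star_{h+1},\qquad V^\star_h(x)=\max_aQ^\star_h(x,a),\qquad V^\star_{H+1}=0 .$$

The agent is given maps $\phi_h$ that assign each state-action pair at step $h$ to one of at most $M$ *cells*. Following [5], the *aggregation error* is at most $\zeta$ if
$$\phi_h(x,a)=\phi_h(x',a')\quad\Longrightarrow\quad|Q^\star_h(x,a)-Q^\star_h(x',a')|\le\zeta .\tag{2.1}$$
A tabular MDP is the case $M=SA$ and $\zeta=0$.

The agent plays $K$ episodes, and we write $T=KH$. It observes the full states and the rewards. As in [9], an adversary picks the initial state $x_1^k$ of each episode. This choice may depend on the MDP and on earlier episodes. We study
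$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^\star(x_1^k)-\sum_{h=1}^Hr_h(x_h^k,a_h^k)\Big].$$
Each episode contributes a nonnegative amount in conditional expectation.

## 3 Main Results

**Q-learning with a squared-error bonus.** Algorithm 1 uses the update and the learning rate $\alpha_t=\frac{H+1}{H+t}$ of [9], with a different bonus. It stores three numbers per cell and does not need to know $\zeta$. Let
$$\iota=\log(3MT^2),\qquad \eta=\min\Big\{\iota\sqrt{M/K},\ \frac1{8H}\Big\}.$$
We write $V_h(x)=\min\{H,\max_aQ_h(\phi_h(x,a))\}$ and $V_{H+1}=0$.

**Algorithm 1** Q-learning on an aggregated table

1. Set $Q_h(z)\leftarrow H$, $\mu_h(z)\leftarrow0$ and $N_h(z)\leftarrow0$ for all $h$ and all cells $z$.
2. In each episode, for $h=1,\dots,H$:
   - Play $a_h\in\arg\max_aQ_h(\phi_h(x_h,a))$, and observe $r_h$ and $x_{h+1}$.
   - Let $z=\phi_h(x_h,a_h)$. Increase $N_h(z)$ by one and call the result $t$.
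   - Let $y=r_h+V_{h+1}(x_{h+1})$ and $b=\eta\,(y-\mu_h(z))^2+2H\iota/(\eta t)$.
   - Set $Q_h(z)\leftarrow(1-\alpha_t)Q_h(z)+\alpha_t(y+b)$ and $\mu_h(z)\leftarrow(1-\alpha_t)\mu_h(z)+\alpha_ty$.

**Theorem 1** (upper bound). *If the aggregation error is at most $\zeta$, then for every $K$ and every adversary, Algorithm 1 has $\mathrm{Regret}(K)=O(\iota\sqrt{H^3MT}+\zeta T)$.*

This improves the bound of [5] by $\sqrt H$. For tabular MDPs it also avoids the additive term of order $\sqrt{H^9S^3A^3}$ in [9]. The proof is in Appendix A.

**Information-theoretic limit.** Our main result is a matching lower bound.

**Theorem 2** (lower bound). *There are absolute constants $c,C>0$ with the following property. Let $H\ge32$, $\delta\in(0,1)$ and $K\ge M\ge\exp(C\log^4(H/\delta))$. For every algorithm there are an MDP, an aggregation with at most $M$ cells per step and error at most $\delta\sqrt{M/K}$, and an adversary, such that*
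$$\mathrm{Regret}(K)\ \ge\ c\,\min\Big\{T,\ \sqrt{H^3MT/\log H}\Big\}.$$

The aggregation error does not account for this regret, since here $\zeta T\le\delta\sqrt{HMT}$ and $\delta$ may be, for example, $H^{-100}$.

The theorem has four restrictions. It uses an adaptive choice of initial states, an aggregation of state-action pairs rather than of states alone, a table of quasi-polynomial size, and a nonzero error. We make no claim when one of these is removed.

### 3.1 From the Two Bounds to the Minimax Rate

**Corollary 3.** *Under the conditions of Theorem 2, for every $\zeta\in[\delta\sqrt{M/K},1]$, the minimax regret over instances with $M$ cells per step and error at most $\zeta$ is*
$$\tilde\Theta\big(\min\{T,\ \sqrt{H^3MT}+\zeta T\}\big).$$

*Proof.* Only a lower bound of order $\zeta T$ remains to be shown. Let the state be the episode index, and use one cell per step. At each step offer two actions with rewards $0$ and $\zeta$, in an independent random order. Then (2.1) holds, and every algorithm has average regret $\zeta T/2$. □

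In particular, for no constants $\gamma>0$ and $p$ can an algorithm guarantee regret $\tilde{\mathcal O}(\sqrt{H^{3-\gamma}MT}+H^p\zeta T)$. To see this, take $\delta=H^{-p-1}$ (we may assume $p\ge0$), the smallest admissible $M$, and $K=H^2M$. All logarithmic factors are then polylogarithmic in $H$.

## 4 Proof of the Lower Bound

**Reusing the table.** A tabular lower bound hides a slightly better action at each step. We divide time into $L=\Theta(H)$ *phases* and hide new better cells, called *needles*, for each phase. A phase has only $K/L$ episodes, so a needle's advantage can be $\sqrt L$ times larger than usual and still escape detection. The difficulty is that every cell must have almost the same optimal value in all phases. We use three devices.

1. After a needle's phase, the adversary withdraws it. Before that phase, the needle gets its advantage by leading to other needles. These are twice as noisy, so they can stay hidden twice as long. This recursion ends after $O(\log L)$ levels.

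2. Worthless cells must not lead to valuable ones, although the transitions must not reveal which cells are which. Each trajectory therefore carries a short claim about a secret. An interactive proof ensures that false claims almost always remain false, and only true claims reach needles.

3. The agent must not find needles by sampling a few cells heavily. The adversary closes each cell for the rest of the phase after a fixed number of uses. Redundant hashing makes the optimal values insensitive to these closures.

**Notation.** Let
$$J=\lfloor H/4\rfloor,\quad L=\lfloor J/8\rfloor,\quad G=1+\lfloor\log_2L\rfloor,\quad D=\lfloor H/2\rfloor,\quad K_0=\lfloor K/L\rfloor .$$
Let $\ell=\lfloor(\log_2M/130)^{1/4}\rfloor$. For $C$ large enough, $2^\ell\ge H/\delta$ and $\ell$ exceeds any fixed constant. We use this freely, and $o(1)$ refers to $\ell\to\infty$.

Let $\mathbb F$ be the field with $2^{6\ell}$ elements, and set
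$$d=4\ell,\quad\kappa=5\ell^2,\quad\varepsilon=2^{-5\ell},\quad R=2^{11\ell},\quad N=2^{26\ell^3},\quad U=2^{27\ell^3},\quad B=\Big\lfloor\frac M{2GUR}\Big\rfloor .$$
Then $d\kappa/|\mathbb F|\le\varepsilon$, $B\ge2^{120\ell^4}$, and $M/(4G)\le URB\le M/(2G)$.

The usage cap and the basic advantage are
$$n=\max\Big\{J,\Big\lceil\frac{64K_0}{URB}\Big\rceil\Big\},\qquad\Delta=\frac1{4\sqrt{nJ}} .$$
For $0\le s\le G$, put $p_s=2^s/J$ and $\Delta_s=\Delta/\prod_{s'<s}(1-p_{s'})$. Since $\sum_{s<G}p_s\le1/4$,
$$\Delta_s\le\tfrac43\Delta\le\tfrac12p_s,\qquad(1-p_s)\Delta_{s+1}=\Delta_s\quad(s<G).\tag{4.1}$$

### 4.1 The Construction

**Accounts.** Accounts schedule when and where each advantage is paid. An *account* is an integer triple $o=(i,\tau,s)$ with
$$i\ge1,\qquad s\ge0,\qquad 2^s\le\tau\le L,\qquad i+4\tau\le J.$$
Its *stage* is $i+s\le J-1$, its *scale* is $s<G$, and its *level* is $c_o=(J-i-4\tau)/2$. There are at most $2^{3\ell}$ accounts.

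In phase $t\in[L]$, the account

- is *expired* if $t>\tau-2^s+1$, and *active* otherwise;
- *pays* if it is active and $t>\tau-2^{s+1}+1$, which happens in at most $2^s$ phases;
- *defers* if it is active and does not pay.

For an active account we define a successor $o^+$ and a continuation probability $\theta$, both depending on $t$.

- If $o$ defers, then $o^+=(i,\tau,s+1)$ and $\theta=1$.
- If $o$ pays and $c_o>0$, then $o^+=(i+s+1,t,0)$ and $\theta=c_o\Delta_{s+1}/((c_{o^+}+1)\Delta)$.
- If $o$ pays and $c_o=0$, then $\theta=0$ and no successor is needed.

**Lemma 4.1.** *The successor is an active account of the next stage, and $\theta\le1$.*

*Proof.* If $o$ defers, then $1\le t\le\tau-2^{s+1}+1$, which gives the claim.

Suppose $o$ pays and $c_o>0$, so that $c_o\ge1/2$. Using $\tau-t\ge2^s-1\ge s$,
$$c_{o^+}=c_o-\tfrac{s+1}2+2(\tau-t)\ \ge\ c_o-\tfrac12+\tfrac32(2^s-1)\ \ge\ 0 .$$
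Thus $o^+$ is an account, and it is active in phase $t$. We also have $c_{o^+}+1\le J/2$ and $\Delta/\Delta_{s+1}\ge1-(2^{s+1}-1)/J$. Hence
$$(c_{o^+}+1)\Delta/\Delta_{s+1}\ \ge\ c_{o^+}+\tfrac32-2^s\ \ge\ c_o .\qquad\square$$

**Keys and messages.** Each account has an independent uniform secret *key* $\sigma_o\in\mathbb F^\kappa$. Fix distinct points $e_{o,l}\in\{0,1\}^d$ for all accounts $o$ and all $l\in[\kappa]$. Let $f:\mathbb F^d\to\mathbb F$ be the multilinear polynomial with $f(e_{o,l})=\sigma_{o,l}$ that vanishes on the rest of $\{0,1\}^d$.

A *message* is a tuple $m=(o,\sigma,u,y,w)$ with $\sigma\in\mathbb F^\kappa$, $u\in\mathbb F^d$, $y\in\mathbb F$ and $w\in[N]$. We require $w=1$ if $o$ has scale $0$. The message is *keyed* if $\sigma=\sigma_o$. It is *valid* if it is keyed and $y=f(u)$. There are at most $2^{57\ell^3}$ messages.

Fix distinct $\xi_0,\dots,\xi_\kappa\in\mathbb F$. Let $\gamma_m:\mathbb F\to\mathbb F^d$ be the curve of degree at most $\kappa$ with $\gamma_m(\xi_0)=u$ and $\gamma_m(\xi_l)=e_{o,l}$. A *proof* of $m$ is a univariate polynomial $g$ of degree at most $d\kappa$ with $g(\xi_0)=y$ and $g(\xi_l)=\sigma_l$ for $l\in[\kappa]$.

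If $m$ is valid, then $f\circ\gamma_m$ is a proof. If $m$ is invalid, then every proof $g$ differs from $f\circ\gamma_m$, so for uniform $\xi\in\mathbb F$,
$$\Pr\big[g(\xi)=f(\gamma_m(\xi))\big]\le d\kappa/|\mathbb F|\le\varepsilon .\tag{4.2}$$

**Hubs and needles.** For each stage $j\in[J-1]$ and scale $s<G$ there are $U$ *hubs*. Each hub consists of $R$ groups of $B$ cells. We draw the following independently and uniformly:

- for each message, a list of $R$ hubs of its account's stage and scale;
- for each hub cell, a list of $R$ *fingerprints* in $[N]$;
- for each group, one of its cells, called its *candidate*.

The lists are drawn with replacement and are known to the agent. We call them the *hashes*. The candidates are secret.

We define needles by induction on the stage. For an account of scale $0$, let $W_o=\{1\}$. For $o=(i,\tau,s)$ with $s\ge1$, let $W_o$ be the set of fingerprints of the needles of $(i,\tau,s-1)$. A message is *marked* if it is valid and $w\in W_o$. A hub is *live* if exactly one keyed message lists it and that message is marked. The $R$ candidates of a live hub are *needles* of that message's account.

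An account has at most $|\mathbb F|^d|W_o|$ marked messages. Its needles therefore have at most $R^3|\mathbb F|^d|W_o|$ fingerprints, counted with multiplicity. By induction on the scale this is at most $(R^3|\mathbb F|^d)^G\le2^{25\ell^3}$. There are also at most $2^{3\ell}|\mathbb F|^{d+1}N$ keyed messages. Hence, with certainty,
$$R\cdot\#\{\text{needles}\}\le\varepsilon N/2,\qquad R\cdot\#\{\text{keyed messages}\}\le\varepsilon U/2 .\tag{4.3}$$

**Lemma 4.2** (hashing). *With probability $1-o(1)$, the following hold.*

*(a) For every message, at most $\varepsilon R$ entries of its list are also listed by a different keyed message.*

*(b) For every hub cell that is not a needle, at most $\varepsilon R$ entries of its list are fingerprints of needles of the same stage.*

*(c) For every account $o$ and every set $Z$ of at most $U/4$ hubs of its stage and scale, at most $2U$ values of $\sigma$ admit a message $(o,\sigma,\cdot,\cdot,\cdot)$ with more than $R/2$ entries in $Z$.*

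The proof is in Appendix B.

**Configurations.** A *configuration* $\omega$ specifies a phase $t$ and declares each hub and each hub cell *open* or *closed*. In an open hub, at most $1/8$ of the cells may be closed. The configuration is *good* if Lemma 4.2(a) and (b) hold and:

- **(G1)** every hub listed by a keyed message of an expired account is closed;
- **(G2)** every keyed message of an active account has at least $R/2$ open entries;
- **(G3)** every open live hub contains an open needle.

**The MDP.** There are two absorbing states, *win* and *lose*, each with its own cell at every step. The state *win* yields reward $1$ in each of the last $D$ steps. All other rewards are zero.

Every other state contains a configuration $\omega$, which does not change during the episode. We use two kinds of transition.

- To *stop* is to move to *win* or *lose* by a fair coin.
- To *send* a message is to choose one of its open entries $v$ uniformly and move to the state $(\omega,v)$. If fewer than $R/2$ entries are open, we stop instead.

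The following list gives the states, actions and cells for any configuration $\omega$ with phase $t$. It also gives the transitions when $\omega$ is good.

- **Step $1$, state $\omega$.** An action is a pair $(\sigma,y)$, and its cell is $(t,\sigma,y)$. It sends $((1,t,0),\sigma,0,y,1)$.

- **Step $2j$, state $(\omega,v)$,** where $v$ is an open hub of stage $j$ and scale $s$. An action is an open cell $z$ of $v$, and its cell is $z$. Its *payment* $\pi$ is $\Delta_s$ if $z$ is a needle of an account that pays in phase $t$, and $0$ otherwise. The next state is *win* with probability $p_s/2+\pi$ and *lose* with probability $p_s/2-\pi$. Otherwise it is $(\omega,v,w)$, where $w$ is a uniform entry of the fingerprint list of $z$.

- **Step $2j+1$, state $(\omega,v,w)$.** One action, with its own cell, stops. Every other action is a triple $(m,g,\sigma')$, with cell $(t,w,m,g,\sigma')$. Here $m$ lists $v$ and has an active account $o$, $g$ is a proof of $m$, and $\sigma'\in\mathbb F^\kappa$. With probability $1-\theta$ the action stops. Otherwise it draws a uniform $\xi\in\mathbb F$ and sends
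$$m^+=(o^+,\sigma',\gamma_m(\xi),g(\xi),w^+),$$
where $w^+=w$ if $o$ defers and $w^+=1$ if $o$ pays.

Every trajectory is absorbed by step $2J$, before rewards begin. An even step has at most $GURB+2\le M$ cells. An odd step has at most $2^{121\ell^4}\le M$ cells. The states, actions and cells depend only on the hashes. The hub cells do not record the phase, so they are reused $L$ times.

To define the transitions for bad configurations, we first give every cell a *nominal value* $q$. For a message with account $o$ of scale $s$, let
$$\mathrm{val}(m)=\Delta_s\big(c_o\,\mathbb I[m\text{ is valid}]+\mathbb I[m\text{ is marked}]\big).$$
A cell at step $1$ has the value of the message it sends. The cell $(t,w,m,g,\sigma')$ has value $\theta\,\mathbb E_\xi\mathrm{val}(m^+)$, read as $0$ if $\theta=0$. The stopping cell has value $0$. A cell $z$ in a hub $v$ of scale $s$ has value
$$q(z)=\Delta_s\big(\max\{c_o:\text{a valid message of }o\text{ lists }v\}+\mathbb I[z\text{ is a needle}]\big),$$
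where $\max\emptyset=0$. All these values lie in $[0,J\Delta]\subseteq[0,1/4]$.

In a bad configuration, an action with cell $z$ moves to *win* with probability $1/2+q(z)$, and to *lose* otherwise. This completes the definition of a single fixed MDP for each draw of the keys, hashes and candidates.

**The adversary.** Each phase lasts $K_0$ episodes, and any remaining episodes start arbitrarily. Before each episode, the adversary closes the hub cells that have been used $n$ times in the current phase. It closes a hub if more than $1/8$ of its cells are closed, or if (G1) requires it. Everything else is open. The resulting configuration is the initial state.

Within a phase, the closed sets only grow. Each episode uses at most one hub cell per stage. By (4.3), the number of closed hubs of any given stage and scale is therefore at most
$$\frac{8K_0}{nRB}+\frac{\varepsilon U}2\le\frac U4 .\tag{4.4}$$

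### 4.2 Proof Details

We first show that the table represents $Q^\star$. At non-absorbing states write $Q^\star_h=D(\frac12+\hat Q_h)$. Thus $\hat Q_h$ is the optimal winning probability minus $\frac12$.

**Lemma 4.3** (aggregation error). *For every draw and every non-absorbing pair $(x,a)$,*
$$|\hat Q_h(x,a)-q(\phi_h(x,a))|\le4\varepsilon J^2\Delta .$$

*Proof.* In a bad configuration the difference is zero, so fix a good one. Let $\bar q(x)=\max_aq(\phi_h(x,a))$, with $\bar q=\frac12$ at *win* and $\bar q=-\frac12$ at *lose*. We show that every pair satisfies
$$|q(\phi_h(x,a))-[\mathbb P_h\bar q](x,a)|\le2\varepsilon J\Delta .\tag{4.7}$$
The lemma then follows by backward induction over at most $2J$ steps.

*Odd steps.* It suffices to show that sending a message $m$ of an active account gives an expected $\bar q$ within $2\varepsilon J\Delta$ of $\mathrm{val}(m)$.

If $m$ has fewer than $R/2$ open entries, it is not keyed by (G2), and both quantities are zero. Otherwise, by Lemma 4.2(a), with probability at least $1-2\varepsilon$ the chosen hub $v$ is listed by no keyed message other than $m$. In that case $v$ is live exactly when $m$ is marked. By (G3), $\bar q(\omega,v)=\mathrm{val}(m)$.

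*Even steps.* Let $z$ be an open cell of an open hub $v$ of scale $s$, and consider the actions at $(\omega,v,w)$. By (4.2), an action that uses an invalid message has nominal value at most $\varepsilon J\Delta$.

Every valid message $m$ that lists $v$ has an active account $o$ by (G1), so it is available. The best way to use it is to take $g=f\circ\gamma_m$ and $\sigma'=\sigma_{o^+}$, which makes $m^+$ valid for every $\xi$. By (4.1) and the definition of $\theta$, the resulting nominal value, multiplied by $1-p_s$, equals
$$\Delta_s\big(c_o+\mathbb I[o\text{ defers and }w\in W_{o^+}]\big).$$
This formula also holds when $\theta=0$. Let $F(w)$ be its maximum over the valid messages that list $v$, or $0$ if there are none. Then
$$0\le[\mathbb P_h\bar q]((\omega,v),z)-\big(\pi+\mathbb E_wF(w)\big)\le\varepsilon J\Delta .$$

Suppose $z$ is a needle of $o$. Then only one valid message lists $v$. If $o$ pays, then $\pi=\Delta_s$. If $o$ defers, then every fingerprint of $z$ lies in $W_{o^+}$. In both cases $\pi+\mathbb E_wF(w)=(c_o+1)\Delta_s=q(z)$.

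Suppose $z$ is not a needle. Then $\pi=0$, and Lemma 4.2(b) gives $|\mathbb E_wF(w)-q(z)|\le\varepsilon\Delta_s\le\varepsilon J\Delta$. This proves (4.7). □

The agent could force a bad configuration by finding the needles and exhausting them. The next lemma shows that it is unlikely to succeed.

**Lemma 4.4** (the needles stay hidden). *For every algorithm, with probability $1-o(1)$, all configurations chosen in the $L$ phases are good.*

*Proof.* Consider the *ideal run*, which uses the transitions for good configurations whether or not the configuration is good. It agrees with the real run until the first bad configuration, so it suffices to analyze the ideal run. Condition (G1) always holds, and Lemma 4.2 handles the hashes. It remains to bound the probabilities that (G2) and (G3) fail.

*Tapes.* For each hub cell, draw in advance a *tape* with $n$ independent outcomes in $\{\text{win},\text{lose},\text{continue}\}$ for each phase. Successive uses of the cell read successive outcomes. The cap ensures that the tape suffices. The run is then a function of the hashes, the tapes, the keys, and independent auxiliary randomness. Given the tapes, the keys enter only through the closures required by (G1).

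Call a tape *blank* if it is drawn with all payments equal to zero. The tape of a needle of scale $s$ differs in law from a blank tape in at most $n2^s$ outcomes. Its likelihood ratio $\Lambda$ therefore satisfies
$$\mathbb E_{\rm blank}\Lambda^2\le\big(1+4\Delta_s^2/p_s\big)^{n2^s}\le e^{4nJ\Delta_s^2}\le e^{4/9}<2 .\tag{4.8}$$

*Blanking later stages.* For $0\le j\le J-1$, let $\mathbf P_j$ be the law under which all tapes of stages above $j$ are blank and the others are drawn as before. The ideal run has law $\mathbf P_{J-1}$. Let $\mathcal F_j$ be generated by the keys, the hashes, all tapes, the auxiliary randomness, and the candidates of stages at most $j$.

We compare $\math{\mathbf P}_j$ with $\mathbf P_{j-1}$ on $\mathcal F_{j-1}$. Condition on the keys, the hashes and the candidates of stages below $j$. These determine the live hubs of stage $j$. The tapes of different groups of stage $j$ are then independent of each other and of all other tapes.

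In a group of a live hub, averaging over the uniform candidate gives a likelihood ratio that is the mean of $B$ independent copies of $\Lambda$. By (4.8) its variance is at most $1/B$. So the group's tapes are within total variation distance $B^{-1/2}$ of blank tapes. Summing over groups and stages gives
$$|\mathbf P_{J-1}(E)-\mathbf P_j(E)|\le\beta:=JGUR/\sqrt B\qquad\text{for all }E\in\mathcal F_j .\tag{4.9}$$
Note that $J\beta=o(1)$.

*Condition (G2).* Its failure is an event in $\mathcal F_0$, so we may work under $\mathbf P_0$ at a cost of $\beta$. Fix hashes that satisfy Lemma 4.2(c), an account $o$, and a phase $t$ in which $o$ is active.

With blank tapes, the run through phase $t$ is independent of $\sigma_o$. So is the set $Z$ of closed hubs of the stage and scale of $o$ in the last configuration of that phase. By (4.4), Lemma 4.2(c), and the growth of closed sets within a phase, (G2) fails for $(o,t)$ with probability at most $2U/|\mathbb F|^\kappa=2^{1-3\ell^3}$. The sum over all $o$ and $t$ is $o(1)$.

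*Condition (G3).* Its failure at stage $j$ is an event in $\mathcal F_j$, so we may work under $\mathbf P_j$ at a cost of $\beta$ per stage. Fix a phase $t$ and a hub $v$ of stage $j$. Condition on the keys, the hashes and the candidates of all other hubs, and suppose that $v$ is live.

Let $\mathbf P'$ be the law under which the tapes of $v$ are also blank. Under $\mathbf P'$ the run is independent of the candidates of $v$. Consider the last configuration of phase $t$ in which $v$ is open, if there is one. At most $1/8$ of the cells of $v$ are closed in it. By the inequality of arithmetic and geometric means, all $R$ candidates are closed with $\mathbf P'$-probability at most $8^{-R}$.

By (4.8), the density of $\mathbf P_j$ with respect to $\mathbf P'$ has second moment at most $2^R$. The Cauchy–Schwarz inequality bounds the $\mathbf P_j$-probability of the same event by $\sqrt{2^R8^{-R}}=2^{-R}$. The sum over all hubs and phases is at most $JGUL\,2^{-R}=o(1)$. □

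*Proof of Theorem 2.* By Lemma 4.3, the aggregation error of every draw is at most
$$8D\varepsilon J^2\Delta\le\varepsilon H^3\Delta\le\delta\Delta .$$
Since $K_0\ge K/(2L)$ and $URB\le M$, we have $nJ\ge K/M$. The error is thus at most $\delta\sqrt{M/K}$.

In phase $t$, one of the initial actions sends a marked message of the account $(1,t,0)$. Its nominal value is $(J+1-4t)\Delta/2\ge J\Delta/4$. By Lemma 4.3, the optimal winning probability is at least $\frac12+J\Delta/5$.

In an episode with a good configuration, the agent's winning probability is $\frac12$ plus the expected sum of the payments it collects. There are at most $N$ needles, and each is used at most $n$ times per phase. The payments over all phases therefore total at most
$$\tfrac43\Delta\,nNL\le\tfrac1{75}LK_0J\Delta .$$
Here we used $nN\le2JN+64K_0N/(URB)\le K_0J/100$, which holds because $K_0\ge M/(2L)$.

By Lemma 4.4, the expected number of good episodes is at least $LK_0/2$. The other episodes have nonnegative expected regret. Averaged over the draw, the regret is at least
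$$D\,LK_0J\Delta\,\big(\tfrac1{10}-\tfrac1{75}\big)=\Omega(T\,J\Delta).$$
Some draw attains at least this average.

Finally, $URB\ge M/(4G)$ and $J\le16L$ give $nJ=O(J^2+KG/M)$. Hence
$$J\Delta=\Omega\Big(\min\Big\{1,\ H\sqrt{\frac M{K\log H}}\Big\}\Big),$$
and multiplying by $T=KH$ proves the theorem. □

## References

[1] M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.

[3] Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, and Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

[4] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *ALT*, 2021.

[5] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

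[6] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

[7] X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 2015.

[8] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. In *STOC*, 2008.

[9] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? arXiv:1807.03765, 2018.

[10] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548, 2021.

[11] G. Li, L. Shi, Y. Chen, and Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.

[12] L. Li, T. J. Walsh, and M. L. Littman. Towards a unified theory of state abstraction for MDPs. In *ISAIM*, 2006.

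[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

[14] P. Ménard, O. D. Domingues, X. Shang, and M. Valko. UCB momentum Q-learning: Correcting the bias without forgetting. In *ICML*, 2021.

[15] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 1985.

[16] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *COLT*, 2019.

[17] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

[18] G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

[19] G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

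[20] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.

[21] Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. arXiv:2004.10019, 2020.

# Appendix

## A Proof for Q-learning on an Aggregated Table

If $\zeta>1$ or $K<64H^2M\iota^2$, Theorem 1 follows from $\mathrm{Regret}(K)\le T$. We assume otherwise, so that $\eta=\iota\sqrt{M/K}\le1/(8H)$.

**Notation.** Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. We use the following facts from [9, Section 4 and Lemma 4.1], valid for $t\ge i\ge1$:
$$\sum_{i=1}^t\alpha_t^i=1,\qquad\alpha_t^i\le\frac{2H}t,\qquad\sum_{t=i}^\infty\alpha_t^i=1+\frac1H .\tag{A.1}$$
A superscript $k$ denotes a table at the start of episode $k$.

Fix a step and a cell. Let $y_i$ and $b_i$ be the target and the bonus at its $i$th visit, and let $Q_i$ and $\mu_i$ be its entries after that visit. Put $\delta_i=y_i-\mu_{i-1}$. Let $\bar y_i$ be the conditional mean of $y_i$ given the history up to the choice of action. We have $y_i,\mu_i\in[0,H+1]$, and for $t\ge1$,
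$$\mu_t=\sum_i\alpha_t^iy_i,\qquad Q_t=\mu_t+\sum_i\alpha_t^ib_i .\tag{A.2}$$

**Lemma A.1** (confidence bounds). *With probability at least $1-1/T$, for all steps, all cells and all visit counts $t\ge1$,*
$$\sum_i\alpha_t^i\bar y_i\ \le\ Q_t\ \le\ \sum_i\alpha_t^i(\bar y_i+2b_i).$$

*Proof.* Fix a step, a cell, a sign and $t\le K$. Let $\lambda=\eta t/(2H)$ and $X_i=\pm\lambda\alpha_t^i\delta_i$, with $X_i=0$ if the $i$th visit never occurs. By (A.1), $\lambda\alpha_t^i\le\eta$, so $|X_i|\le1/4$.

Let $\bar X_i$ be the conditional mean of $X_i$. Since $e^{X-X^2}\le1+X$ for $|X|\le1/2$, the process $\exp\sum_i(X_i-\bar X_i-X_i^2)$ is a supermartingale. With probability at least $1-e^{-\iota}$, therefore,
$$\pm\sum_i\alpha_t^i(y_i-\bar y_i)\ \le\ \eta\sum_i\alpha_t^i\delta_i^2+\frac{2H\iota}{\eta t}\ \le\ \sum_i\alpha_t^ib_i .$$
A union bound over the $2MT$ choices, together with (A.2), gives the claim. □

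**Lemma A.2** (total bonus). *The sum $\mathcal B$ of all bonuses is always at most $32\iota H^2\sqrt{MK}$.*

*Proof.* Let $\mathcal D$ be the sum of $\delta_t^2$ over all visits. Consider the $t$th visit to a cell, made at step $h$ of episode $k$, and write $V=V_h^k(x_h^k)$. The update of $\mu$ gives the identity
$$\delta_t^2=(y_t^2-V^2)+(V^2-\mu_{t-1}^2)+\frac{\mu_{t-1}^2-\mu_t^2}{\alpha_t}+\alpha_t\delta_t^2 .$$
We sum the four terms separately.

1. We have $y_t^2\le V_{h+1}^k(x_{h+1}^k)^2+3H$. The first term telescopes along each episode, and its total is at most $3H^2K$.

2. The second term is at most $H^2$ at a first visit. At later visits it is at most $2H\sum_i\alpha_{t-1}^ib_i$, by (A.2) and $V\le\min\{H,Q_{t-1}\}$. By (A.1), its total is at most $H^3M+4H\mathcal B$.

3. We have $\mu_0=0$ and $1/\alpha_{t+1}-1/\alpha_t=1/(H+1)$. Summation by parts bounds the total of the third term by $(H+1)T\le2H^2K$.

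4. The fourth term is at most $8H^3/t$, so its total is at most $8H^4M\iota$.

Since $H^2M\iota\le K$, we obtain $\mathcal D\le14H^2K+4H\mathcal B$. The definition of the bonus gives $\mathcal B\le\eta\mathcal D+2H^2M\iota^2/\eta$. Using $4H\eta\le1/2$,
$$\mathcal B\le28\eta H^2K+4H^2M\iota^2/\eta=32\iota H^2\sqrt{MK}.\qquad\square$$

*Proof of Theorem 1.* Define
$$e_h^k=V_h^k-V_h^\star+\zeta(H-h+1),\qquad g_h^k=V_h^\star(x_h^k)-Q_h^\star(x_h^k,a_h^k)\ge0 .$$
By the Bellman equation, $\mathrm{Regret}(K)=\mathbb E\sum_{k,h}g_h^k$. Write $\bar e_{h+1}^k=[\mathbb P_he_{h+1}^k](x_h^k,a_h^k)$. The target at step $h$ of episode $k$ has conditional mean
$$Q_h^\star(x_h^k,a_h^k)+\bar e_{h+1}^k-\zeta(H-h).$$

Work on the event of Lemma A.1. Its lower bound, (2.1) and backward induction on $h$ show that $e_h^k\ge0$ at every state.

Suppose the cell used at step $h$ of episode $k$ was used earlier in episodes $k_1,\dots,k_t$. If $t\ge1$, the upper bound of Lemma A.1 and (2.1) give
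$$e_h^k(x_h^k)+g_h^k\le\sum_i\alpha_t^i\big(\bar e_{h+1}^{k_i}+2b_i\big)+2\zeta .$$
If $t=0$, the left side is at most $2H$. We sum over $k$ and regroup using (A.1). With $\mathcal B_h$ the total bonus at step $h$, this gives
$$\sum_k\big(e_h^k(x_h^k)+g_h^k\big)\le\Big(1+\frac1H\Big)\sum_k\bar e_{h+1}^k+4\mathcal B_h+2\zeta K+2HM .$$
Outside the event, this inequality fails by at most $5T$.

Let $E_h=\mathbb E\sum_ke_h^k(x_h^k)$. Taking expectations,
$$E_h+\mathbb E\sum_kg_h^k\le\Big(1+\frac1H\Big)E_{h+1}+4\,\mathbb E\mathcal B_h+2\zeta K+7HM .$$
We have $E_{H+1}=0$ and $E_1\ge-1$. Multiply by $(1+1/H)^{h-1}\le3$ and sum over $h$ to get
$$\mathrm{Regret}(K)\le1+3\big(4\,\mathbb E\mathcal B+2\zeta T+7H^2M\big).$$
The theorem follows from Lemma A.2 and $M\le K$. □

## B Proof of Lemma 4.2

(a) Fix a message. Condition on the keys and on the lists of all other messages. By (4.3), each entry of its list falls independently in the forbidden set with probability at most $\varepsilon/2$. Hoeffding's inequality bounds the probability of more than $\varepsilon R$ such entries by $e^{-\varepsilon^2R/2}=\exp(-2^{\ell-1})$. A union bound over at most $2^{57\ell^3}$ messages gives $o(1)$.

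(b) The set of needles of stage $j$ does not depend on the fingerprints of stage $j$. Condition on this set and on the fingerprints of its members. The lists of the other cells of the stage are still uniform. By (4.3), the argument of (a) applies, with a union bound over at most $HM=2^{O(\ell^4)}$ cells.

(c) Fix $o$, $Z$ and $\sigma$. At most $U$ messages have the form $(o,\sigma,\cdot,\cdot,\cdot)$. By Hoeffding's inequality, the probability that one of them has more than $R/2$ entries in $Z$ is at most $Ue^{-R/8}\le1/(2|\mathbb F|^\kappa)$.

These events are independent for different $\sigma$. The probability that at least $2U$ of them occur is therefore at most
$$|\mathbb F|^{2\kappa U}\,(2|\mathbb F|^\kappa)^{-2U}=4^{-U}.$$
A union bound over at most $2^{3\ell}$ accounts and $2^U$ sets $Z$ completes the proof. □
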